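# A Monte Carlo O(nm log log n / log n) time algorithm for the minimum length directed cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a directed graph with n nodes, m ≥ n arcs, real arc lengths and no negative cycle. Orlin and Sedeño-Noda showed how to find a minimum length directed cycle in O(nm) time. We give two randomized algorithms that improve this bound for every value of m. The first takes O(nm log log n / log n) expected time, and O(n²/log n) expected time when m = O(n). It is correct with probability at least 5/6. The second is always correct. It takes O(nm log log n / (log n)^{1/3}) expected time, and O(n² √(log log n / log n)) expected time when m = O(n). On sparse graphs, both algorithms therefore use less time than is needed to write down the distance matrix. We assume a RAM with Θ(log n)-bit words in which real lengths are added, subtracted and compared in unit time.

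## 1 Introduction.

We study the Minimum Length Directed Cycle (MLDC) problem, also known as the minimum weight cycle or weighted girth problem. The input is a directed graph with n nodes, m ≥ n arcs, real lengths and no negative cycle. The classical solution computes all pairs shortest paths. With the algorithms of Hagerup [14] for integer lengths and Pettie [23] for real lengths, this takes O(nm + n² log log n) time. Orlin and Sedeño-Noda [22] obtained a deterministic O(nm) bound. They reweight the graph by means of a minimum mean cycle, after which each of n truncated shortest path computations takes O(m) time. Kawarabayashi and Kohara [17] recently solved the all pairs problem itself in O(n²) time for m = O(n).

Faster methods exist for dense graphs. Roditty and Vassilevska Williams [24] take Õ(Mn^ω) time for integer lengths in [−M, M], where ω is the matrix multiplication exponent. Williams [28] solves the all pairs problem in n³/2^{Ω(√log n)} time. Alman and Vassilevska Williams [3] solve it in O(n^{3−ε}) time for a constant ε > 0, even for real lengths. These all pairs bounds are better than ours when m is close to n².

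For sparse graphs, the nm bound has served as a barrier in fine-grained complexity [1]. Lincoln, Vassilevska Williams and Williams [19] derived polynomial lower bounds from a weighted clique hypothesis, which [3] has since refuted. Subquadratic algorithms are known for approximating the MLDC [8]. To our knowledge, no exact o(n²) algorithm was known for m = O(n). Computing all distances cannot give one.

We present a Monte Carlo algorithm with expected running time

$$O\!\left(\frac{nm\,\min\{\log(2m/n),\ \log\log n\}}{\log n}\right).$$

This is o(nm) at every density, and it is o(n²) whenever m = o(n log n / log log n). We also present an algorithm that never errs. It saves a smaller factor, but its expected time is still o(nm) at every density.

The first bound is the product of two savings. Suppose that all degrees are at most Δ. Cycles with at most ½ log_Δ n arcs can be enumerated directly. A longer cycle is likely to meet a sample of O(n log Δ / log n) nodes, so only these nodes need to be sources. This saving fades as Δ grows. We compensate by running the searches on a common schedule, in which an arc can be processed for about log Δ / log log n sources at once.

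To remove the error probability, we also search from the unsampled nodes. The shortest path trees of the sampled nodes are used to prune these searches. A percolation argument shows that a pruned search visits only a small part of the graph.

Several ingredients come from earlier work.

- Truncated bucket searches for the MLDC are the idea of [22], which builds on Dial [10] and Denardo and Fox [9]. Buckets are combined with a topological order in [14].
- Sampling to hit long paths goes back to Ullman and Yannakakis [27]. Distance labelings for sparse graphs use it with a logarithmic threshold [4, 13].
- Lemma 2.2 is the region growing argument of [18, 26], with simultaneous forward and backward searches as in [7].
- Section 3.1 uses Fredman's comparison of differences [12], techniques for dominance problems [5, 6, 20], and filtering by a random sample as in [16].
- Pruning a search with landmarks appears in [2].

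Section 2 gives the definitions and the initial reductions. Section 3 develops the common schedule and the Monte Carlo algorithm (Theorem 3.2). Section 4 gives the error-free algorithm (Theorem 4.1). Section 5 concludes.

## 2 The minimum length directed cycle problem: initial reductions.

Let G = (V, A) have no loops or parallel arcs. We write c_{uv} for the length of arc (u,v), and c(P) for the length of a walk or cycle P. Logarithms have base 2, and n exceeds a suitable constant. Our algorithms store the shortest cycle found so far, called the *incumbent*.

The machine has Θ(log n)-bit words with the usual arithmetic and bitwise operations, and it draws a random integer in constant time. Real numbers occupy separate cells. They are added, subtracted and compared in constant time.

We use two published results.

- Fineman [11] gives a Las Vegas algorithm for single-source shortest paths with real lengths and no negative cycle. It takes Õ(mn^{8/9}) time with probability 1 − n^{−Ω(1)}. (The m^{1+o(1)} bound of [15] is not needed here.)
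- The isolating lemma [21] concerns a nonempty family of subsets of a k-element set whose elements have independent uniform weights in {1, …, K}. It states that the lightest member of the family is unique with probability at least 1 − k/K.

To break ties, we let a length be a pair consisting of a real number and an O(log n)-bit integer. Pairs are added componentwise and compared lexicographically. This order is preserved by addition.

**LEMMA 2.1.** *Let Δ = ⌈m/n⌉ + 1. In O(nm/log n) expected time, the MLDC problem can be reduced to an instance with between n and 4n nodes, positive lengths, and all indegrees and outdegrees at most Δ. With probability 1 − O(n^{−2}), all shortest paths of this instance are unique. The reduction is valid whether or not they are unique.*

*Proof.* Add a source with zero length arcs to all nodes, and compute the distances π from it. Running Fineman's algorithm alongside the Bellman–Ford algorithm does this in O(nm/log n) expected time. Remove the source. The reduced costs c_{uv} + π(u) − π(v) are nonnegative and preserve cycle lengths.

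Next, replace each node of indegree i and outdegree o by a path of zero length arcs. The path consists of ⌊i/(Δ−1)⌋ + 1 entry nodes followed by ⌊o/(Δ−1)⌋ + 1 exit nodes. Give each entry node at most Δ − 1 of the incoming arcs, and each exit node at most Δ − 1 of the outgoing arcs. The new graph has N ≤ 2n + 2m/(Δ−1) ≤ 4n nodes. Every passage through one of these paths uses the arc from its last entry node to its first exit node. Hence the cycles of the two graphs correspond, with equal lengths.

Finally, give each arc an independent uniform second coordinate in {1, …, N⁶}. All lengths become positive, and an optimal cycle for the pairs is optimal for the first coordinate. For each pair of nodes, apply the isolating lemma to the paths that are shortest in the first coordinate. The probability that some tie remains is at most N² · N²/N⁶. ∎

From now on, G is the new graph and n is its number of nodes. Thus 2 ≤ Δ ≤ n and nΔ = O(m). Set

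$$\ell=\lceil\log n\rceil,\qquad L=2\ell^4 .$$

The next two lemmas take the place of the minimum mean cycle computation in [22].

**LEMMA 2.2.** *Given a subgraph D of G, one can find in O(nΔℓ) time either a cycle of D with fewer than L arcs, or a set F of at most 2n/ℓ² nodes that meets every cycle of D.*

*Proof.* Let η = ℓ^{−3}. We maintain disjoint node sets such that every cycle of D either meets F or lies within one of the sets. Initially F is empty and the only set is V.

Take a nonempty set Y and a node v ∈ Y. Start a forward and a backward breadth-first search from v in the induced graph D[Y]. In each round, each search scans one node. When a search completes a level, let O be its set of scanned nodes and let ∂O be the next level. The search *finishes* if |∂O| ≤ η|O|.

An unfinished search always has another node to scan. If it scans a node at level i ≥ 1, then (1+η)^i < n. Since (1+η)^{1/η} ≥ 2, this gives i < ℓ⁴. Suppose that a search finds an arc leading back to v, or that both searches have scanned some node other than v. We then have a closed walk with fewer than L arcs, and we return a cycle contained in it.

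Otherwise, stop after the first round in which a search finishes, and let O be the set scanned by that search. Add ∂O to F. Replace Y by the two sets O ∖ {v} and Y ∖ (O ∪ ∂O). A cycle of D[Y] that meets O and avoids ∂O lies within O. It avoids v because no arc leading back to v was found. So the invariant is preserved.

The other search has scanned |O| nodes, of which only v belongs to O. Therefore |O ∖ {v}| < |Y|/2. We relabel only the nodes of O ∪ ∂O, so the step takes O(Δ|O|) time. It adds at most η|O| nodes to F. Charge both amounts to the nodes of O. Each charged node is removed or moves to a set of less than half the size, so it is charged at most ℓ + 1 times. When no nonempty set remains, F meets every cycle and |F| ≤ ηn(ℓ+1) ≤ 2n/ℓ². ∎

**LEMMA 2.3.** *In O(n²Δ/log n) time, one can either solve the MLDC problem, or compute an incumbent, a length δ > 0, a spanning subgraph H of G and a numbering of the nodes with the following properties, where U = Lδ.*

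*(a) Every arc of H has length less than U. Every arc of H of length less than δ goes from a lower to a higher number.*

*(b) Either the incumbent is optimal, or H contains an optimal cycle of G, and its length is less than U.*

*Proof.* Let δ₁ < … < δ_k be the distinct arc lengths. Let D_i consist of the arcs of length at most δ_i, and let D₀ have no arcs. For a set F returned by Lemma 2.2, Dijkstra's algorithm finds the shortest cycle of G that meets F in O(|F| nΔℓ) = O(n²Δ/ℓ) time. If the lemma returns a set for D_k = G, this solves the problem or shows that G is acyclic.

Otherwise the lemma returns a cycle for D_k and a set for D₀. Bisect the range of indices, keeping a set at the lower end and a cycle at the upper end. After O(ℓ) calls we have a set F for some D_i and a cycle for D_{i+1}. Put δ = δ_{i+1}. The cycle shows that the optimum is less than U.

Make the incumbent the shorter of this cycle and the shortest cycle meeting F. Obtain H by deleting the arcs incident to F and the arcs of length at least U. This gives (b). The remaining arcs of length less than δ form an acyclic graph, and a topological numbering of it gives (a). ∎

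We call an arc of H *short* if its length is less than δ, and *long* otherwise. Below, d(u,v) denotes distance in H.

## 3 Solving shortest path problems in batches to determine the MLDC.

The *truncated tree* from s is a tree of shortest paths in H from s to all nodes v with d(s,v) < U. If the shortest cycle of H through s has length less than U, it can be read off from this tree and the arcs entering s.

We compute truncated trees in batches of B sources. The parameters are

$$B=L\ell^2,\qquad b=\max\left\{1,\left\lfloor\frac{\log\Delta}{3\log B}\right\rfloor\right\}.$$

Here b will be the factor saved per source. We have b ≤ ℓ and b ≤ Δ. Since log B = O(log log n),

$$\frac{\log\Delta}{b}=O(\min\{\log\Delta,\ \log\log n\}).\tag{1}$$

Each node v has a label x_v(s) for each source s of the batch. To *relax (u,v) for s* is to replace x_v(s) by x_u(s) + c_{uv} if that is smaller, and in that case to record u as the predecessor. *Bucket j* is the interval [jδ, (j+1)δ). Figure 1 gives the schedule.

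```
Procedure Batch-Search
  for each source s: x_s(s) = 0, and x_v(s) = U for v ≠ s;
  for j = 0 to L−1 do                         (pass j)
    for u = 1 to n do                         (the turn of u)
      Act(u) = {s : x_u(s) is in bucket j};
      relax every arc (u,v) for every s in Act(u);
```
*Figure 1. The common schedule for a batch of sources.*

We allow relaxations to be *postponed*. Those of a short arc (u,v) may wait until just before the turn of v in the same pass. Those of a long arc may wait until the end of the pass.

**LEMMA 3.1.** *With or without postponement, the set Act(u) formed in pass j consists exactly of the sources s for which d(s,u) is in bucket j. For these sources, x_u(s) = d(s,u) from that turn onward.*

*Proof.* A label below U is the length of a walk, so it is at least the distance. We use induction over the turns.

Suppose that d(s,u) is in bucket j. The case u = s is clear. Otherwise let (w,u) be the last arc of a shortest path from s. If d(s,w) is in an earlier bucket, then this arc was relaxed for s, with the correct label at w, in an earlier pass. If d(s,w) is in bucket j, then the arc is short. Hence w precedes u, and the same relaxation is done before the turn of u. In both cases x_u(s) = d(s,u), and s ∈ Act(u).

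Conversely, suppose that s ∈ Act(u). Then d(s,u) is in some bucket j′ ≤ j. By the first part applied to pass j′, the label equals d(s,u). So j′ = j. ∎

Thus each source is active at each node at most once. Since lengths are positive, the final predecessors form the truncated trees.

**3.1 Relaxing an arc for several sources at once.** In this subsection b ≥ 2, so that B^{3b} ≤ Δ. We number the sources of the batch, and we encode a b-tuple of sources as an integer below B^b.

**LEMMA 3.2.** *Let X be a set of at most 2n items. For each ordered pair (r,s) of sources, let ≺_{rs} be a linear order on X in which a comparison takes constant time. After O(|X| B^{3b}) preprocessing time, the following query can be answered in O(k + b + z) time. Given distinct items u and v, a source r and k encoded b-tuples, list the z entries s of these tuples for which u ≺_{rs} v.*

*Proof.* Let w = ⌈(ℓ+1)/b⌉ and q = 2^w, so that q^b ≥ |X|. We build a tree of subsets with root X. Let Y be a set in the tree with |Y| ≥ 2. For each pair (r,s), sort Y by ≺_{rs} and cut it into at most q consecutive blocks of size at most ⌈|Y|/q⌉. Number the blocks in order, starting from 0. All these blocks, over all pairs, are the children of Y. A set at depth i has at most ⌈|X|/q^i⌉ items. Hence sets with two or more items have depth less than b.

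For each such set Y and each u ∈ Y, we store a record with two tables.

- For each (r,s), it stores a pointer to the record of u in its block, if that block has two or more items.
- For each r and each tuple (s₁, …, s_b), it stores the b block numbers of u for the pairs (r,s₁), …, (r,s_b), packed into fields of w + 1 bits.

A packed entry has b(w+1) = O(log n) bits. Each item has at most 2B^{2b−2} records. Including the sorting, each record takes O(B^{b+1}ℓ) time to build. The total is O(|X| B^{3b}).

Two packed entries can be compared in all fields in constant time. Set the spare top bit of every field of the first entry, and subtract the second entry. The spare bits that remain set mark the fields in which the first is at least the second. Exchanging the entries gives the opposite comparison. Marked fields are listed in constant time each with a lookup table of size O(n), which is built once.

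A query keeps the records of u and v in a common set Y, initially X. For the current tuple, it compares their packed entries. If no field is equal, then the block numbers decide all b comparisons. We list the required entries and proceed to the next tuple, *remaining in Y*. If some field is equal, then u and v lie in a common child of Y. We move to that child and try the same tuple again. The query never moves up the tree, so it makes fewer than b moves in total. ∎

Figure 2 uses this structure to perform the pending relaxations of a set E of arcs.

```
Procedure Relax-Arcs(E)
  1. choose each arc (u,v) of E independently with probability 1/b,
     and relax the chosen arcs for all s in Act(u);
  2. let y be a copy of the current labels of the endpoints of E,
     and write g_uv(s) = y_u(s) + c_uv − y_v(s);
  3. put each source in a set R independently with probability 1/b;
  4. for each arc (u,v) of E do
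       if some r in Act(u) ∩ R has g_uv(r) ≥ 0 then
         choose such an r with g_uv(r) least;
         relax (u,v) for all s in Act(u) with g_uv(s) < g_uv(r);
       else relax (u,v) for all s in Act(u);
```
*Figure 2. Relaxing a set of arcs for their active sources.*

**LEMMA 3.3.** *Suppose that the tails of all arcs in E have had their turns in the current pass, and that E has ν ≥ 1 distinct endpoints. Relax-Arcs(E) produces the same labels as relaxing every (u,v) ∈ E for every s ∈ Act(u). It can be implemented in expected time*

$$O\Big(\nu B^{3b}+\sum_{(u,v)\in E}\big(b+|\mathrm{Act}(u)|/b\big)\Big).$$

*Proof.* By Lemma 3.1, the labels x_u(s) with s ∈ Act(u) no longer change. All other labels can only decrease. So after Step 2, a relaxation can have an effect only if g_{uv}(s) < 0. Step 4 performs every such relaxation.

To implement Step 4, let X contain a tail copy and a head copy of each endpoint. Order the copies in ≺_{rs} by the key y_z(s) − y_z(r), where z is the underlying node. Break ties by putting head copies first, and then by node number. The tail copy of u precedes the head copy of v exactly when

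$$y_u(s)-y_u(r)<y_v(s)-y_v(r),$$

that is, exactly when g_{uv}(s) < g_{uv}(r).

Build the structure of Lemma 3.2. For each tail u, form the list Act(u) ∩ R, and cut Act(u) into encoded b-tuples, padding the last tuple with repeated entries. This preparation and Steps 2 and 3 take O(νB^{3b}) time. For an arc (u,v), Step 1, the choice of r and the query take O(b + |Act(u)|/b) expected time, plus constant time per relaxation of Step 4.

It remains to count those relaxations. Suppose that each member of a fixed list of values is sampled independently with probability 1/b. Then the expected number of members strictly smaller than every sampled member is at most Σ_{i≥1}(1 − 1/b)^i < b. (If the sample is empty, all members are counted.) We use this fact twice.

First fix y and an arc (u,v), and consider the nonnegative values g_{uv}(s) with s ∈ Act(u), sampled by R. Step 4 relaxes the arc for fewer than b of these sources in expectation.

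Next fix v and s. Consider the values d(s,u) + c_{uv} over the arcs (u,v) ∈ E with s ∈ Act(u), sampled in Step 1. If g_{uv}(s) < 0, then the value of (u,v) is strictly smaller than every sampled value. So fewer than b such arcs are expected. Summing over v and s gives νBb = O(νB^{3b}). ∎

**3.2 The algorithm.** We first bound the time needed for a given list of sources.

**THEOREM 3.1.** *The truncated trees from any k nodes of H can be computed, without error, in O((k + B) nΔ/b) expected time. The same holds for the truncated trees into any k nodes.*

*Proof.* Property (a) of Lemma 2.3 survives reversing the arcs and the numbering, so the second claim follows from the first. We pad the last batch with repeated sources, treated as distinct. It suffices to show that one batch takes O(BnΔ/b) expected time.

Suppose that b = 1. We run Figure 1 without postponement. Represent each arc length and each label as jδ + ρ, with j an integer and 0 ≤ ρ < δ. For the arcs, binary search finds this representation in O(nΔ log L) time. Two such representations are added in constant time, with at most one carry. Keep a list for every node and bucket. Whenever x_v(s) receives a value in bucket j, append s to the list of (v,j). In pass j, Act(u) consists of the distinct entries of the list of (u,j) whose labels are still in bucket j. By Lemma 3.1 there are at most BnΔ relaxations. Since L ≤ B, the total time is O(BnΔ).

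Suppose now that b ≥ 2. We execute each pass recursively on intervals of the numbering. For a single node u, we form Act(u) by inspecting its B labels. For a longer interval, we process the left half, call Relax-Arcs on the short arcs from the left half to the right half, and then process the right half. At the end of the pass we call Relax-Arcs on all long arcs. These arc sets are computed once, and empty sets are skipped. This is a permitted postponement.

In one pass, each arc takes part in one call and each node in O(ℓ) calls. Over all passes, the sizes of the sets Act(u) of a node sum to at most B. By Lemma 3.3, the expected time for the batch is

$$O\big(L\,n\ell\,B^{3b}+L\,n\Delta\,b+B\,n\Delta/b\big).$$

Each term is O(BnΔ/b), because B^{3b} ≤ Δ, B = Lℓ² and b ≤ ℓ. ∎

Now let

$$h=\left\lfloor\frac{\log n}{2\log\Delta}\right\rfloor,\qquad\text{so that}\qquad \Delta^h\le\sqrt n .$$

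```
Algorithm Sampled-MLDC
  apply Lemmas 2.1 and 2.3, and stop if the problem is solved;
  enumerate all walks of H with at most h arcs, and compare
    the cycles among them with the incumbent;
  draw k = ⌈2n/(h+1)⌉ nodes independently and uniformly;
  compute their truncated trees, and compare the shortest cycle
    given by each tree with the incumbent;
  output the incumbent;
```
*Figure 3. The Monte Carlo algorithm.*

**THEOREM 3.2.** *Let the input graph have n nodes, m ≥ n arcs, real lengths and no negative cycle. Sampled-MLDC runs in expected time*

$$O\!\left(\frac{nm\,\min\{\log(2m/n),\ \log\log n\}}{\log n}\right).$$

*If the graph is acyclic, it reports this. Otherwise it outputs a cycle, which has minimum length with probability at least 5/6.*

*Proof.* Lemma 2.3 detects acyclic graphs. If its incumbent is not optimal, fix an optimal cycle W in H. If W has at most h arcs, the enumeration finds it. Otherwise the sample misses W with probability at most (1 − (h+1)/n)^k ≤ e^{−2} < 1/6. If the sample meets W, then an optimal cycle is found, because c(W) < U.

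The reductions take O(nm/log n) expected time. There are O(nΔ^h) = O(n^{3/2}) walks to enumerate. Finally, k + B = O(n log Δ / log n), so by Theorem 3.1 the trees take O(n²Δ log Δ / (b log n)) expected time. The bound follows from (1) and the definition of Δ. ∎

Taking the best result of O(log(1/ε)) independent runs lowers the error probability to ε. For ε = 1/n this would cancel the saving, so a reliable algorithm needs a further idea.

## 4 Determining the MLDC without error in o(nm) expected time.

We again begin with Lemmas 2.1 and 2.3. Set

$$\gamma=\log(\Delta\ell),\qquad t=\left\lceil\frac{\sqrt{\gamma\ell}}{\log\Delta}\right\rceil,\qquad p=200\,\log\Delta\,\sqrt{\gamma/\ell}.$$

If p ≥ 1, we apply Theorem 3.1 to all n nodes, which solves the problem.

Suppose that p < 1. Put each node in a set S independently with probability p. (Rounding p up to a multiple of 1/n does not affect the analysis.) For each r ∈ S, compute the truncated tree I_r *into* r, and compare the shortest cycle that it gives with the incumbent. Store the distances and the preorder and postorder numbers of I_r. We can then decide in constant time whether s belongs to I_r and a given node lies on the path of I_r from s to r.

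It remains to examine cycles that avoid S. A *witness* against the label x of a node v, for the source s, consists of a node a, a walk P in H from a to v, and a node r ∈ S such that:

1. P has at most 6t arcs, and r can be reached from a in H by at most 6t arcs;
2. s belongs to I_r, and a lies on the path of I_r from s to r;
3. d(s,r) − d(a,r) + c(P) < x.

Walks with no arcs are allowed. By condition 2, d(s,r) − d(a,r) = d(s,a). A witness therefore proves that x > d(s,v). We can test for a witness in O(Δ^{12t}) time, by enumerating the backward walks from v and the forward walks from their starting nodes.

The algorithm, which we call Exact-MLDC, runs the procedure of Figure 4 from every node s ∉ S and then outputs the incumbent.

```
Procedure Pruned-Search(s)
  all labels are U; give s label 0 and insert it in a binary heap;
  while the heap is not empty do
    extract a node v of least label x;
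    if there is no witness against x then        (v is scanned)
      if (v,s) is an arc of H, compare the resulting cycle
        with the incumbent;
      relax all arcs (v,w) of H with w not in S, updating the heap;
  reset the changed labels to U;
```
*Figure 4. The search from an unsampled node.*

**LEMMA 4.1.** *Exact-MLDC is correct for every outcome of its random choices.*

*Proof.* We need only consider the case in which p < 1 and an optimal cycle W lies in H, has length less than U, and avoids S. Let s = v₀, v₁, …, v_k be its nodes in order. Each initial segment from s to v_i is a shortest path. Otherwise we would obtain a shorter closed walk, and hence a shorter cycle.

We show by induction that Pruned-Search(s) scans v_i with label d(s,v_i). No witness exists against a correct label, so this holds for i = 0. Suppose that it holds for some i < k. Labels are extracted in nondecreasing order, and every label of v_{i+1} exceeds d(s,v_i). Thus v_{i+1} is not extracted before v_i. Scanning v_i gives v_{i+1} its correct label, with which it is later scanned. When v_k is scanned, a cycle of length c(W) is found. ∎

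To bound the time, we divide a shortest path tree into pieces of small diameter. The pieces are used only in the analysis. The ordering in the next proof is due to Sekanina [25].

**LEMMA 4.2.** *The nodes of a rooted tree with at least t nodes can be partitioned into pieces of at least t and fewer than 2t nodes, so that any two nodes of a piece are joined by an undirected tree path with fewer than 6t edges.*

*Proof.* We claim that the nodes have an ordering that starts at the root, ends at depth at most 1, and has consecutive nodes at tree distance at most 3. Take the root, followed by the reversals of such orderings for the subtrees of its children. Each reversed ordering starts at depth at most 2 and ends at a child of the root. The claim follows by induction. Cut the ordering into runs of t nodes, and merge any remainder into the last run. ∎

We record three estimates for the case p < 1. Since log Δ ≤ min{γ, ℓ} and γ ≤ 2ℓ, we have t ≤ 2√(γℓ)/log Δ ≤ 3ℓ and γ ≤ 2√(γℓ). Hence

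$$\Delta\ell\cdot\Delta^{12t}\le 2^{26\sqrt{\gamma\ell}}.\tag{2}$$

Since pt ≥ 200γ,

$$2t\Delta\,e^{-pt/2}\le 6\cdot2^{\gamma}e^{-100\gamma}\le \tfrac12.\tag{3}$$

Finally, p < 1 gives log Δ < √ℓ, and so h ≥ ℓ/(4 log Δ) for large n. It follows that ph/2 ≥ 25√(γℓ), and therefore

$$2^{36\sqrt{\gamma\ell}}\le e^{ph/2}\le 2^h\le\sqrt n.\tag{4}$$

**LEMMA 4.3.** *Suppose that p < 1 and that shortest paths in H are unique. For each node s, the expected number of nodes scanned by Pruned-Search(s) is O(n e^{−ph/2}). The expectation is over S, and the number is taken to be zero if s ∈ S.*

*Proof.* Let T be the truncated tree from s. It does not depend on S, and it contains every scanned node. If T has fewer than t nodes, the claim follows from t ≤ 3ℓ and (4). Otherwise partition T by Lemma 4.2. Call a piece *empty* if it contains no node of S. Call a node *clear* if its path from s in T contains no node of S.

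We first show that a scanned node is clear or lies in an empty piece. Let v be scanned, and suppose that its piece contains r ∈ S. Let a be the lowest common ancestor of v and r in T, and let P be the tree path from a to v. Condition 1 for a witness holds by Lemma 4.2. By uniqueness, T and I_r contain the same path from s to r, so condition 2 holds. The left side of condition 3 equals d(s,v). Since v was scanned, condition 3 fails, and the label of v is d(s,v). By uniqueness again, the search reached v along its path in T. The search never enters S, so v is clear.

Now let v be any scanned node, and consider the path along which the search reached it. Every node of this path was scanned, and s is clear. Let z be the last clear node of the path. All later nodes lie in empty pieces. List their pieces in order, and erase the portions between repeated pieces. We find that either v = z, or there are distinct empty pieces Q₁, …, Q_k such that

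- an arc leads from z into Q₁,
- an arc leads from Q_i into Q_{i+1} for each i < k, and
- v ∈ Q_k.

We treat v = z as the case k = 0.

For fixed z and k, at most (2tΔ)^k choices of (Q₁, …, Q_k, v) satisfy these three conditions. Fix one choice, and let dep(z) be the number of arcs on the tree path to z. For z to be clear and the k pieces to be empty, S must avoid a fixed set of at least max{dep(z), kt} nodes. This has probability at most e^{−p·dep(z)/2} e^{−pkt/2}. By (3), the expected number of scanned nodes is at most

$$\sum_{z\in T}e^{-p\,\mathrm{dep}(z)/2}\sum_{k\ge0}\big(2t\Delta e^{-pt/2}\big)^k\le 2\sum_{z\in T}e^{-p\,\mathrm{dep}(z)/2}.$$

At most 2Δ^h ≤ 2√n nodes have depth at most h. The last sum is thus at most 2√n + n e^{−ph/2}. By (4), this is at most 3n e^{−ph/2}. ∎

**THEOREM 4.1.** *Let the input graph have n nodes, m ≥ n arcs, real lengths and no negative cycle. Exact-MLDC always outputs a minimum length cycle or correctly reports that there is no cycle. Its expected running time is O(nm log log n / (log n)^{1/3}). If m = O(n), its expected running time is O(n² √(log log n / log n)).*

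*Proof.* Correctness is Lemma 4.1. We first bound the time of the pruned searches, which are run only if p < 1.

A search that scans k ≥ 1 nodes extracts at most 1 + kΔ nodes. By (2), its heap operations and witness tests take O(k · 2^{26√(γℓ)}) time. If shortest paths are unique, Lemma 4.3 and (4) bound the expected time of all the searches by

$$O\big(n^2\,2^{-10\sqrt{\gamma\ell}}\big)=O(n^2/\log n).$$

We must check uniqueness in H, since H is a subgraph of G that depends on the random second coordinates. The cleanest way to ensure it is to perturb once more. After constructing H, append to each arc length a third coordinate, drawn independently and uniformly from {1, …, n⁶}, and append a zero to δ and U. Comparisons of arc lengths and cycle lengths with δ and U by "less than" are unchanged. So property (a) of Lemma 2.3 still holds, and a cycle of H that is optimal for the triples is optimal in H for the pairs. Exact-MLDC uses these triples in H and ignores the third coordinate when comparing with the incumbent. As in Lemma 2.1, shortest paths in H are now unique with probability at least 1 − n^{−2}. If they are not unique, the searches still take O(n^{5/2}) time by (2) and (4), which contributes O(√n) to the expectation.

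Adding the reductions and the trees of Theorem 3.1, the expected time for any value of p is

$$O\!\left(nm\left(\frac{\min\{1,p\}}{b}+\frac1{\log n}\right)\right).$$

If m = O(n), then Δ = O(1) and p = O(√(log log n / log n)). This gives the second bound.

For the first bound, suppose that p < 1. Then (log Δ)³ ≤ γ(log Δ)² < ℓ, so γ = O(ℓ^{1/3}). By (1),

$$p/b=O\big(\log\log n\cdot\sqrt{\gamma/\ell}\big)=O\big(\ell^{-1/3}\log\log n\big).$$

If instead p ≥ 1, then (log Δ)²(log Δ + log ℓ) = Ω(ℓ). Hence log Δ = Ω(ℓ^{1/3}), and (1) gives 1/b = O(ℓ^{−1/3} log log n). ∎

## 5 Conclusions.

With randomization, the MLDC problem with real lengths can be solved in o(nm) expected time at every density. The saving over [22] is a factor of Ω(log n / log log n) if a constant error probability is allowed, and Ω((log n)^{1/3}/log log n) if no error is allowed. For m = O(n), the factors are Ω(log n) and Ω(√(log n / log log n)). In that case the shortest cycle is found asymptotically faster than any algorithm can output all distances.

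The improvements are logarithmic, and we have not tested them in practice. We have not obtained a deterministic o(n²) algorithm for m = O(n), nor an O(n^{2−ε}) algorithm for any ε > 0. We leave both questions open.
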